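# Beyond the Lewin–Livnat–Zwick Ratio for MAX 2SAT: the Exact 1/d Term for d-Dimensional SDP Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rounding of the standard SDP relaxation of MAX 2SAT when the given feasible solution lies on the $d$-dimensional sphere. The skewed hyperplanes of Matuura and Matsui give the ratio 0.935 for every $d$, and the rounding of Lewin, Livnat and Zwick gives $\beta\approx0.94016567$. We obtain
$$\beta+\frac{\kappa}{d}-o(1/d)\qquad(d\to\infty)$$
with an explicit constant $\kappa\approx0.00676$. A gain of order $1/d$ remains for solutions of any rank whose directions lie, on average, within a small constant distance of a $d$-dimensional subspace. For the relaxation with triangle inequalities on the clauses, we prove that $\kappa$ is best possible: there is a matching integrality gap, and under the Unique Games Conjecture a larger constant is NP-hard to achieve for large $d$, even when a nearly optimal $d$-dimensional solution is supplied. We also derandomize the algorithm.

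## 1 Introduction

An instance of MAX 2SAT has boolean variables $x_1,\dots,x_n$ and clauses with non-negative weights, each clause being a disjunction of two literals. The two literals may coincide. The goal is to satisfy clauses of the largest possible total weight, and we write $\mathrm{opt}$ for this weight.

Goemans and Williamson [14] obtained the ratio 0.87856 by Semi-Definite Programming (SDP) and a uniformly random hyperplane. Feige and Goemans [10] reached 0.931 by adding triangle inequalities and rotating the vectors. Matuura and Matsui [19] skewed the distribution of the hyperplane instead, and found the ratio 0.935 numerically. Their main theorem transfers a class of distributions from the 2-dimensional sphere to the sphere of any dimension while keeping the guarantee unchanged.

The threshold rounding of Lewin, Livnat and Zwick [17] has ratio $\beta\approx0.94016567$, as proved by Brakensiek, Huang and Zwick [5]. Austrin [1] showed that every larger constant is NP-hard to achieve under Khot's Unique Games Conjecture (UGC) [15]. A proof of this conjecture has been announced in [23]. We keep it as an explicit hypothesis where we need it.

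One therefore looks for a gain over $\beta$ that depends on a parameter. When each variable occurs at most $\Delta$ times, Ghoshal et al. [13] gained $\Omega(1/(\Delta^2\log\Delta))$ by local improvement. Ghosh [12] raised this to $\Omega(1/\Delta)$, which is optimal up to a logarithmic factor under the UGC. His proof, like ours, uses the effect of the length of a Gaussian vector on nonzero thresholds.

The dimension of the SDP solution has served as the parameter for other problems. Avidor and Zwick [2] improved the MAX CUT ratio in dimensions two and three. Chang, Ghoshal and Lee [7] did so in small dimension with the help of triangle inequalities. For the positive semidefinite Grothendieck problem, see [6].

We determine, to first order, how much the dimension is worth for MAX 2SAT. Let $S_d$ be the unit sphere of $\mathbb R^{d+1}$.

- A feasible solution on $S_d$ can be rounded with ratio $\beta+(\kappa-o(1))/d$, where $\kappa$ is given by (2) below. If the solution is only near a $d$-dimensional subspace, with defect $\delta$ as defined in Section 3, the ratio is at least $\beta+(\kappa-O(\delta)-o(1))/d$ (Theorems 1 and 3).
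- When the triangle inequalities are imposed on the clauses, the constant $\kappa$ cannot be increased. This is unconditional for rounding algorithms, and it holds for all polynomial time algorithms if the UGC is true and P $\ne$ NP (Theorem 2).

The low-dimensional or nearly low-dimensional solution is part of the input. We do not claim that every instance has one of nearly optimal value, nor a constant ratio above $\beta$ on all instances.

Section 2 recalls the relaxation and threshold rounding. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 proves the matching upper bounds. Section 6 removes the randomness.

## 2 Semi-Definite Programming Relaxation and Threshold Rounding

Number the literals $1,\dots,2n$, with $i+n$ standing for $\neg x_i$. Let $C$ be the set of clauses $(i,j)$, with weights $w_{ij}$. The relaxation has unit vectors $v_0,v_1,\dots,v_{2n}$, where $v_0$ represents True:
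$$
\begin{aligned}
\text{maximize}\quad&\sum_{(i,j)\in C}w_{ij}s_{ij},\qquad s_{ij}=\tfrac14(3+v_0\cdot v_i+v_0\cdot v_j-v_i\cdot v_j),\\
\text{subject to}\quad&v_{i+n}=-v_i\quad(1\le i\le n),\\
&(v_0\pm v_i)\cdot(v_0\pm v_j)\ge0\quad((i,j)\in C,\ \text{all four sign choices}).
\end{aligned}
$$
We write $\mathrm{val}$ for the value of a given feasible solution and $\mathrm{sdp}$ for the optimal value. Feasibility implies $0\le s_{ij}\le1$. This is the relaxation of [5]. Our algorithms apply equally when further constraints are imposed.

Put $b_i=v_0\cdot v_i$ and write $v_i=b_iv_0+\sqrt{1-b_i^2}\,u_i$. Here the *direction* $u_i$ is a unit vector orthogonal to $v_0$, and $u_{i+n}=-u_i$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and define the odd function
$$t(b)=\Phi^{-1}\big((1+\beta b)/2\big).$$
Threshold rounding draws a standard Gaussian vector $g\in v_0^\perp$ and makes literal $i$ true when $g\cdot u_i\le t(b_i)$.

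The *configuration* of a clause $(i,j)$ is $(b_i,b_j,u_i\cdot u_j)$. The configurations $\theta=(b_1,b_2,\rho)$ allowed by the constraints form a compact set $\Omega\subset[-1,1]^3$. The value $s_{ij}$ is a continuous function $s(\theta)$ on it. Let $e=(1,0)$ and $e_\rho=(\rho,\sqrt{1-\rho^2})$, and put
$$B(\theta)=\{z\in\mathbb R^2: z\cdot e\le t(b_1)\ \text{or}\ z\cdot e_\rho\le t(b_2)\}.$$
Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^2$. Threshold rounding satisfies the clause with probability $P(\theta)=\Pr[Z\in B(\theta)]$.

**Fact 1** ([5]; for the equality cases see also [12, 13]). *If $\theta\in\Omega$ and $|b_1|,|b_2|<1$, then $P(\theta)\ge\beta s(\theta)$. Equality holds exactly at*
$$\theta_\pm=(\pm b_*,\pm b_*,\rho_*),\qquad b_*\approx0.162478,\qquad\rho_*=-\frac{1-b_*}{1+b_*}\approx-0.7205 .$$

The inequality is strict on the rest of $\Omega$. Indeed, if $b_1=1$, then $s=1$ and $P\ge(1+\beta)/2$. If $b_1=-1$, then $s=(1+b_2)/2$ and $P\ge(1+\beta b_2)/2$. The case $|b_2|=1$ is symmetric. Note also that $s(\theta_+)=1$ and $s(\theta_-)=1-b_*$.

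## 3 Hyperplane Separation at a Fixed Latitude

We use the constants
$$\tau=t(b_*)\approx0.19264,\qquad\gamma=b_*^{-1/2},\qquad\omega=\Phi(\gamma\tau)\approx0.6836,\qquad s_*=1-(1-\omega)b_*,\tag{1}$$
$$\kappa=\frac{\gamma\tau^2\varphi(\tau)\varphi(\gamma\tau)}{2s_*}\approx0.00676,\qquad a_*=\frac{\tau^2-3}{2}-\frac{\kappa b_*}{\tau\varphi(\tau)}\approx-1.496.\tag{2}$$

**Algorithm.** The input is a feasible solution and a subspace $E\subseteq v_0^\perp$ of dimension $d\ge2$. Whenever $|b_i|=1$, choose the direction $u_i$ in $E$.

1. Draw $r'$ uniformly from the sphere of radius $\sqrt{d+a_*}$ in $E$.
2. Draw an independent standard Gaussian vector $r''$ in $v_0^\perp\cap E^\perp$, and put $r=r'+r''$.
3. Set $x_i$ to True if and only if $r\cdot u_i\le t(b_i)$.

Since $t$ is odd, the rule in step 3 almost surely describes the negated literals as well.

For a solution on $S_d$ we take $E=v_0^\perp$, so that $r''=0$. The algorithm then separates the rotated vectors $t(b_i)v_0+u_i$ by the hyperplane with normal $v_0-r$. This normal makes a fixed angle with $v_0$. Its law is thus skewed in the sense of [10, 19], but concentrated on one latitude.

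To measure how well $E$ fits a general solution with $\mathrm{val}>0$, let $\delta_i=\operatorname{dist}(u_i,E)^2$ and define the *defect*
$$\delta=\frac1{\mathrm{val}}\sum_{(i,j)\in C}w_{ij}s_{ij}(\delta_i+\delta_j).$$
The defect is minimized by the span of $d$ leading eigenvectors of $\sum w_{ij}s_{ij}(u_iu_i^\top+u_ju_j^\top)$.

The idea is as follows. The random length of a Gaussian vector acts as a random rescaling of all thresholds, with variance of order $1/d$. On the worst mixture of configurations the threshold $\tau$ is a strict maximum, so this variance causes a loss. Fixing the length removes the loss, and the shift $a_*$ balances the gain between $\theta_+$ and $\theta_-$.

## 4 Main Theorem

We first compute the projection of the distribution to a plane. Let $\varphi_2$ be the density of $Z$, and put
$$H_a(z)=-\tfrac14(|z|^4-8|z|^2+8)+\tfrac a2(|z|^2-2).$$
Let $h_2(y)=y^2-1$ and $h_4(y)=y^4-6y^2+3$ be the Hermite polynomials. In any orthonormal coordinates,
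$$H_a(z)=-\tfrac14\big(h_4(z_1)+2h_2(z_1)h_2(z_2)+h_4(z_2)\big)+\tfrac a2\big(h_2(z_1)+h_2(z_2)\big).\tag{3}$$
Recall that $\mathbb E[h_k(X)\mid Y]=c^kh_k(Y)$ for jointly Gaussian standard normals with correlation $c$.

The next lemma gives the first-order term in the classical comparison of spherical and Gaussian projections [8].

**Lemma 1.** *Fix $a\in\mathbb R$. Let $f_{d,a}$ be the density of the projection to a plane of a uniform point on the sphere of radius $\sqrt{d+a}$ in $\mathbb R^d$. Then, as $d\to\infty$,*
$$\int_{\mathbb R^2}\big|f_{d,a}-\varphi_2\,(1+H_a/d)\big|=O(d^{-2}).$$

*Proof.* With $y=|z|^2$ and $d>4$,
$$f_{d,a}(z)=\frac{d-2}{2\pi(d+a)}\Big(1-\frac y{d+a}\Big)_+^{(d-4)/2}.$$
For $y\le d^{1/4}$, Taylor's formula gives
$$\log\frac{f_{d,a}}{\varphi_2}=\frac1d\Big(-(2+a)+\frac{4+a}2\,y-\frac{y^2}4\Big)+O\Big(\frac{1+y^3}{d^2}\Big).$$
The coefficient of $1/d$ is $H_a$. Hence $f_{d,a}/\varphi_2=1+H_a/d+O((1+y^4)/d^2)$ in this disc, and the disc contributes $O(d^{-2})$ to the integral.

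Outside the disc, $\varphi_2(1+|H_a|)$ has integral $O(d^{-2})$. Both $f_{d,a}$ and $\varphi_2(1+H_a/d)$ have total integral 1. So $f_{d,a}$ also has mass $O(d^{-2})$ outside the disc. □

Define $L_a(\theta)=\mathbb E\big[H_a(Z)\mathbf 1\{Z\in B(\theta)\}\big]$. Both $P$ and $L_a$ are continuous by dominated convergence. For standard normals $X,Y$ with correlation $\rho_*$, put
$$\Pi_+(y)=\Pr[X\le y\text{ or }Y\le y],\qquad\Pi_-(y)=\Pi_+(-y),\qquad A=\omega\Pi_++(1-\omega)\Pi_-.$$

**Lemma 2.**

(i) *The function $A$ has its unique maximum on $[-\infty,\infty]$ at $\tau$, and $A(\tau)=\beta s_*$.*

(ii) *For every $a$ we have $\omega L_a(\theta_+)+(1-\omega)L_a(\theta_-)=\kappa s_*$.*

(iii) *$L_{a_*}(\theta_\pm)=\kappa s(\theta_\pm)$.*

*Proof.* Since $(1-\rho_*)/\sqrt{1-\rho_*^2}=\gamma$, we have
$$\Pi_\pm'(y)=\pm2\varphi(y)\Phi(\mp\gamma y),\qquad\Pi_\pm''(y)=-y\Pi_\pm'(y)-2\gamma\varphi(y)\varphi(\gamma y).$$
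Thus $A'(y)=2\varphi(y)(\omega-\Phi(\gamma y))$, which is positive for $y<\tau$ and negative for $y>\tau$. Fact 1 gives $\Pi_\pm(\tau)=\beta s(\theta_\pm)$, and (i) follows.

For a measurable set $B$, let $G(\lambda)=\Pr[Z\in\lambda B]=\int_B\lambda^2\varphi_2(\lambda z)\,dz$. Then
$$G'(1)=\int_B(2-|z|^2)\varphi_2,\qquad G''(1)=\int_B(2-5|z|^2+|z|^4)\varphi_2,$$
and so $\int_BH_a\varphi_2=-\frac{2a+3}4G'(1)-\frac14G''(1)$. For $B=B(\theta_\pm)$ we have $G(\lambda)=\Pi_\pm(\lambda\tau)$. Therefore
$$L_a(\theta_\pm)=\kappa s_*-\frac{2a+3-\tau^2}{4}\,\tau\,\Pi_\pm'(\tau).$$
Now (ii) follows from $A'(\tau)=0$. For $a=a_*$ the two values are $\kappa s_*+\kappa b_*(1-\omega)=\kappa$ and $\kappa s_*-\kappa b_*\omega=\kappa(1-b_*)$. This is (iii). □

**Theorem 1.** *There is an absolute constant $K$ with the following property. For every $\varepsilon>0$ there is $d_0$ such that, for every feasible solution and every subspace $E\subseteq v_0^\perp$ of dimension $d\ge d_0$, the algorithm satisfies each clause $(i,j)$ with probability at least*
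$$\Big(\beta+\frac{\kappa-\varepsilon-K(\delta_i+\delta_j)}d\Big)s_{ij}.$$
*In particular, the expected weight is at least $\big(\beta+(\kappa-\varepsilon-K\delta)/d\big)\mathrm{val}$. For a solution on $S_d$ this holds with $\delta=0$.*

*Proof.* Let $\theta=(b_i,b_j,\rho)$ be the configuration of the clause. Choose a plane $U\subseteq E$ containing the projections of $u_i$ and $u_j$ to $E$. The outcome for the clause depends on $r'$ only through its projection to $U$.

Let $g$ be a standard Gaussian vector in $v_0^\perp$, and let $g_U$ be its projection to $U$. Let $\chi$ indicate that the clause is satisfied when $g$ is used in place of $r$. By Lemma 1, the probability in question is
$$p=P(\theta)+\frac1d\,\mathbb E[H_{a_*}(g_U)\chi]+O(d^{-2}),\tag{4}$$
with an absolute implied constant. In particular $p=P(\theta)+O(1/d)$ for every clause.

Suppose that $|\rho|<0.9$, and let $V$ be the plane spanned by $u_i$ and $u_j$. The singular value decomposition gives orthonormal bases $y_1,y_2$ of $U$ and $y_1',y_2'$ of $V$ such that $y_k\cdot y_k'=c_k\in[0,1]$ and $y_1\cdot y_2'=y_2\cdot y_1'=0$. On $V$, the projections to $E$ and to $U$ agree. Moreover, a unit vector $\lambda u_i+\lambda'u_j$ has $\lambda^2+\lambda'^2\le1/(1-|\rho|)\le10$. Hence
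$$1-c_k^2=\operatorname{dist}(y_k',E)^2\le10(\delta_i+\delta_j).$$

The indicator $\chi$ depends only on $g_V$, and the two pairs $(g\cdot y_k,g\cdot y_k')$ are independent. Conditioning on $g_V$ therefore turns each Hermite product in the expansion (3) of $H_{a_*}(g_U)$ into the same product in the coordinates of $g_V$, multiplied by some $c_1^kc_2^l$ with $k+l\le4$. Consequently
$$\mathbb E[H_{a_*}(g_U)\chi]=L_{a_*}(\theta)+O(\delta_i+\delta_j),\tag{5}$$
again with an absolute constant.

Now consider
$$\Omega_\varepsilon=\{\theta\in\Omega:\ |\rho|<0.9,\ \ s(\theta)>0.8,\ \ L_{a_*}(\theta)>(\kappa-\varepsilon/2)s(\theta)\}.$$
On this set, (4), (5) and Fact 1 give the claim for all large $d$. Here the bound $s>0.8$ lets us write both error terms as multiples of $s$.

The set $\Omega_\varepsilon$ is open in $\Omega$, and it contains $\theta_\pm$ by Lemma 2(iii). On its compact complement, $P-\beta s$ is thus at least some $m_\varepsilon>0$. There we have
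$$p\ge\beta s+m_\varepsilon-O(1/d)\ge(\beta+\kappa/d)s$$
for all large $d$. Summing over the clauses gives the bound on the expected weight. □

The defect enters Theorem 1 divided by $d$. So a solution of arbitrary rank gains $\Omega(1/d)$ as soon as $\delta\le\kappa/(2K)$ and $d$ is large. Small dimensions are covered as well.

**Corollary 1.** *There is $c>0$ such that, for every $d\ge1$, a feasible solution on $S_d$ can be rounded to expected weight at least $(\beta+c/d)\,\mathrm{val}$.*

*Proof.* Take $\varepsilon=\kappa/2$, and embed the solution in $S_{d_0}$ if $d<d_0$. Then $c=\kappa/(2d_0)$ works. □

## 5 Optimality of the Constant

We place Austrin's pair of clauses [1] on a sphere graph like that of Feige and Schechtman [11]. For the hardness result we combine this graph with the long code reduction of [1, 16]. The main work is to bound the value with error $o(1/d)$.

A *clause pair* on variables $x,x'$ consists of $x\vee x'$ with weight $\omega$ and $\neg x\vee\neg x'$ with weight $1-\omega$. For truth values $F,F'\in\{0,1\}$, it earns
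$$\psi(F,F')=1-\omega+\omega(F+F')-FF'.$$
Let $X,Y$ be standard normals with correlation $\rho_*$. For $m,m'\in[0,1]$ put
$$\Gamma(m,m')=\Pr[\Phi(X)<m,\ \Phi(Y)<m'].$$
This function is continuous and equals $mm'$ on $\{0,1\}^2$. Also $A(y)=1-\omega+2\omega\Phi(y)-\Gamma(\Phi(y),\Phi(y))$.

Let $(u,u')$ be a uniformly random pair on $S_{d-1}$ with $u\cdot u'=\rho_*$. For a measurable $m:S_{d-1}\to[0,1]$, define
$$J_d(m)=1-\omega+2\omega\,\mathbb E\,m(u)-\mathbb E\,\Gamma(m(u),m(u')).$$

We use four published results.

**Fact 2** (Funk–Hecke and Laplace formulas; see [22]). *On $S_{d-1}$, averaging over the points at inner product $y$ multiplies spherical harmonics of degree $k$ by*
$$Q_k(y)=\mathbb E\big(y+\mathrm i\sqrt{1-y^2}\,\xi\big)^k,$$
*where $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$.*

**Fact 3** (Baernstein and Taylor [3]). *Let $p,p'$ be independent uniform points on a sphere, and fix $y$. Among sets $D,D'$ of given measures, $\Pr[p\in D,\ p'\in D',\ p\cdot p'>y]$ is maximized by caps with a common center.*

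**Fact 4** (Borell [4]; equality case by Mossel and Neeman [21]). *Let $W,W'$ be $\rho_*$-correlated standard Gaussian vectors, and let $S$ have Gaussian measure $m$. Then $\Pr[W\in S,\ W'\in S]\ge\Gamma(m,m)$. If $0<m<1$, equality holds only if $S$ is a half-space up to a null set.*

This is the usual two-set theorem for positive correlation, applied to $(W,-W')$ and the sets $S$ and $-S^c$.

**Fact 5** (Mossel [20, Theorem 1.14]). *Let $\sigma'$ be a distribution of full support on $\{0,1\}^2$ whose correlation coefficient has absolute value at most $|\rho_*|$. For every $\eta>0$ there is $\iota>0$ such that the following holds for all $R$. If $F,F':\{0,1\}^R\to[0,1]$ have all influences at most $\iota$, and $(z,z')\sim\sigma'^{\otimes R}$, then*
$$\mathbb E\,F(z)F'(z')\ge\Gamma(\mathbb EF,\mathbb EF')-\eta.$$

Here the influence of a coordinate is the expected variance of the function when all other coordinates are fixed.

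Fact 3 does not apply directly to pairs at one exact inner product. The next lemma shows that it applies up to an error of second order.

**Lemma 3.** *Let $m^*$ be the rearrangement of $m$ that is a nondecreasing function of the first coordinate. Then $J_d(m)\le J_d(m^*)+O(d^{-2})$, uniformly in $m$.*

*Proof.* Let $(p,p')$ be independent uniform points, conditioned on $Y_0=p\cdot p'\le y_0$, where $y_0\in[\rho_*,-1/2]$. The density of $Y_0$ is proportional to $(1-y^2)^{(d-3)/2}$ on $[-1,y_0]$. Its logarithmic derivative there is at least $(d-3)/2$. So $y_0-Y_0$ is stochastically dominated by an exponential variable of mean $2/(d-3)$. For large $d$, continuity lets us choose $y_0$ so that
$$\mathbb EY_0=\rho_*,\qquad\operatorname{Var}Y_0\le8/(d-3)^2.$$

Next we bound the derivatives of $Q_k$ for $|y|\le0.9$. The function $w=y+\mathrm i\sqrt{1-y^2}\,\xi$ has bounded first and second derivatives in $y$, and $1-|w|\ge0.095(1-\xi^2)$. Also
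$$k|w|^{k-1}\le(1-|w|)^{-1},\qquad k(k-1)|w|^{k-2}\le2(1-|w|)^{-2}.$$
For $d\ge7$,
$$\mathbb E(1-\xi^2)^{-2}=\frac{(d-3)(d-5)}{(d-4)(d-6)}<3.$$
Hence $Q_k'$ and $Q_k''$ are bounded on $[-0.9,0.9]$, uniformly in $k$ and $d$. Since $|Q_k|\le1$, it follows that on all of $[-1,1]$,
$$Q_k(y)=Q_k(\rho_*)+Q_k'(\rho_*)(y-\rho_*)+O((y-\rho_*)^2).$$
Thus $\sup_k|\mathbb EQ_k(Y_0)-Q_k(\rho_*)|=O(d^{-2})$. By Fact 2, uniformly over sets $D,D'$,
$$\Pr[u\in D,\ u'\in D']=\Pr[p\in D,\ p'\in D']+O(d^{-2}).\tag{6}$$

By Fact 3, concentric caps minimize the probability on the right. Using (6) twice, we see that they minimize the probability on the left up to $O(d^{-2})$. Apply this to $D=\{m>\Phi(X)\}$ and $D'=\{m>\Phi(Y)\}$, and average over $X,Y$. The corresponding caps are the level sets of $m^*$, and $\mathbb Em^*=\mathbb Em$. This proves the lemma. □

**Lemma 4.** *For every $\varepsilon>0$ and all sufficiently large $d$,*
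$$\sup_mJ_d(m)\le\Big(\beta+\frac{\kappa+\varepsilon}d\Big)s_*.$$

*Proof.* Write $m^*(u)=\mu(\sqrt d\,u_1)$, where $u_1$ is the first coordinate and $\mu:\mathbb R\to[0,1]$ is nondecreasing. With $e'=e_{\rho_*}$, put
$$\Psi_\mu(z)=1-\omega+\omega\big(\mu(z\cdot e)+\mu(z\cdot e')\big)-\Gamma\big(\mu(z\cdot e),\mu(z\cdot e')\big).$$
By rotational invariance, $\sqrt d\,(u_1,u_1')$ is distributed as $(z\cdot e,z\cdot e')$ with $z$ drawn from $f_{d,0}$. Lemmas 1 and 3 give
$$J_d(m)\le\mathbb E\Psi_\mu(Z)+\frac1d\,\mathbb E[H_0(Z)\Psi_\mu(Z)]+O(d^{-2}).\tag{7}$$

Let $Z'$ be an independent copy of $Z$. The vectors $W=(Z\cdot e,Z'\cdot e)$ and $W'=(Z\cdot e',Z'\cdot e')$ are $\rho_*$-correlated standard Gaussian vectors. For the set $S=\{(y,y'):\Phi(y')<\mu(y)\}$ we have
$$\Psi_\mu(Z)=\mathbb E\big[\psi(\mathbf 1_S(W),\mathbf 1_S(W'))\mid Z\big].$$
Fact 4 and Lemma 2(i) therefore yield
$$\mathbb E\Psi_\mu(Z)\le\beta s_*.\tag{8}$$

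Suppose that equality holds in (8). Then $S=\{cy+c'y'\le\tau\}$ up to a null set, for some $c,c'$ with $c^2+c'^2=1$. With $\tilde Z=cZ+c'Z'$, almost surely
$$\psi(\mathbf 1_S(W),\mathbf 1_S(W'))=\omega\mathbf 1\{\tilde Z\in B(\theta_+)\}+(1-\omega)\mathbf 1\{-\tilde Z\in B(\theta_-)\}.$$
By (3), $H_0$ is even and consists of Hermite products of degree four. Hence $\mathbb E[H_0(Z)\mid\tilde Z]=c^4H_0(\tilde Z)$. Lemma 2(ii) now shows that equality in (8) implies
$$\mathbb E[H_0(Z)\Psi_\mu(Z)]=c^4\kappa s_*\le\kappa s_*.\tag{9}$$

Assume that the lemma fails for infinitely many $d$, with corresponding functions $\mu_d$. The numbers $\mathbb E[H_0\Psi_{\mu_d}]$ are bounded. So (7) and (8) force
$$\mathbb E\Psi_{\mu_d}\to\beta s_*,\qquad\liminf\mathbb E[H_0\Psi_{\mu_d}]\ge(\kappa+\varepsilon)s_*.$$
By Helly's selection theorem, a subsequence of the $\mu_d$ converges pointwise to a nondecreasing function $\mu$. By dominated convergence, this $\mu$ gives equality in (8) and violates (9), a contradiction. □

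We use the UGC in its bipartite form. A unique game has a distribution on edges $f=(y,h)$, each carrying a permutation $\pi_f$ of $R$ labels. A labeling $\ell$ satisfies $f$ if $\ell(h)=\pi_f(\ell(y))$. The conjecture says that for every $\zeta>0$ there is $R$ for which it is NP-hard to distinguish games of value at least $1-\zeta$ from games of value at most $\zeta$.

**Theorem 2.** *For every $\varepsilon>0$ and all sufficiently large $d$, the following hold for the relaxation of Section 2.*

(i) *Some instance has a feasible solution on $S_d$ with $0<\mathrm{opt}\le\big(\beta+(\kappa+\varepsilon)/d\big)\mathrm{val}$.*

(ii) *Assume the UGC, and fix $\eta_0>0$. It is NP-hard to approximate MAX 2SAT within $\beta+(\kappa+\varepsilon)/d$, even if the input includes a feasible solution on $S_d$ with $\mathrm{val}\ge(1-\eta_0)\,\mathrm{sdp}$.*

*Proof.* Let $J^*=\sup_mJ_d(m)$. By Lemma 4 we may assume $J^*\le(\beta+(\kappa+\varepsilon/2)/d)s_*$. Fix $d$, and let $\eta>0$ be sufficiently small in terms of $\varepsilon/d$ and $\eta_0$.

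*The gap instance.* Partition $S_{d-1}$ into $N$ cells of small diameter and positive measure. Take a rational unit vector $u_k$ close to the $k$-th cell. Let $\nu$ be the distribution of the pair $(k,k')$ of cells containing $(u,u')$. Create one variable for each cell, and put a clause pair on $(k,k')$, scaled by $\nu(k,k')$.

Set $v_k=bv_0+\sqrt{1-b^2}\,u_k$, where $b$ is slightly smaller than $b_*$ and both coefficients are rational. The four triangle inequalities for a pair reduce to
$$u_k\cdot u_{k'}\ge-\frac{1-b}{1+b}.$$
The right side is strictly smaller than $\rho_*$, so the solution is feasible when the partition is fine enough. Its configurations are arbitrarily close to $\theta_+$ and $\theta_-$, so we can arrange that $\mathrm{val}\ge s_*-\eta$.

An assignment is a $\{0,1\}$-valued function $m$ that is constant on cells, and its weight is $J_d(m)\le J^*$. This proves (i).

*The reduction.* Define a distribution $\sigma$ on $\{0,1\}^2$ by
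$$\sigma(1,1)=b_*,\qquad\sigma(1,0)=\sigma(0,1)=(1-b_*)/2,\qquad\sigma(0,0)=0.$$
Its correlation coefficient is $\rho_*$, and $\mathbb E_\sigma\psi=s_*$.

Given a unique game, create a variable $(h,k,z)$ for every right vertex $h$, cell $k$ and string $z\in\{0,1\}^R$. Generate a random clause pair as follows.

1. Choose a left vertex $y$ from its marginal distribution, and two independent edges $f=(y,h)$ and $f'=(y,h')$ at $y$.
2. Independently choose $(k,k')\sim\nu$ and $(z,z')\sim\sigma^{\otimes R}$.
3. Take the clause pair on $(h,k,\pi_fz)$ and $(h',k',\pi_{f'}z')$, where $(\pi z)_{\pi(l)}=z_l$.

The instance consists of all these pairs, scaled by their probabilities. Give the variable $(h,k,z)$ the vector $v_k$. This is a feasible solution on $S_d$ with $\mathrm{val}\ge s_*-\eta$.

For a real function $F$ on the variables, we write $F_{y,k}(z)=\mathbb E_{f=(y,h)}F(h,k,\pi_fz)$ for its average over the edges at $y$.

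*The supplied solution is nearly optimal.* We show that $\mathrm{sdp}\le s_*$. By Fact 2, $Q_1(\rho_*)=\rho_*$, and for $j\ge2$,
$$|Q_j(\rho_*)|\le\rho_*^2+\frac{1-\rho_*^2}{d-1}\le|\rho_*|.$$
The Markov operator of the step $(u,z)\to(u',z')$ has eigenvalues $Q_j(\rho_*)\rho_*^l$ with $j,l\ge0$. All of them are therefore at least $\rho_*$.

Apply this bound to $(k,z)\mapsto F_{y,k}(z)$, average over $y$, and use Jensen's inequality together with $\rho_*<0$. For the two random variables $x,x'$ chosen in step 3, we obtain
$$\mathbb E\,F(x)F(x')\ge\rho_*\mathbb EF^2+(1-\rho_*)(\mathbb EF)^2.\tag{10}$$

Take any feasible solution, in any dimension, and put $p_x=(v_0-v_x)/2$. Let $M=\mathbb E|p_x|^2=\mathbb E\,p_x\cdot v_0$ and $I=\mathbb E\,p_x\cdot p_{x'}$. The value of the solution is $\omega+2(1-\omega)M-I$.

The triangle inequalities give $I\ge0$. Applying (10) to each coordinate gives $I\ge\rho_*M+(1-\rho_*)M^2$. This convex function of $M$ vanishes at $q=(1-b_*)/2$, where its slope is $|\rho_*|$. Since $2(1-\omega)<0.64<|\rho_*|$, we get
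$$I\ge|\rho_*|\max(M-q,0)\ge2(1-\omega)(M-q).$$
Hence the value is at most $\omega+2(1-\omega)q=s_*$.

*Completeness.* If a labeling $\ell$ has value at least $1-\zeta$, assign $z_{\ell(h)}$ to the variable $(h,k,z)$. Both edges in step 1 are satisfied with probability at least $1-2\zeta$. Thus $\mathrm{opt}\ge(1-2\zeta)s_*$.

*Soundness.* Suppose that the game has value at most $\zeta$, and let $F$ be an assignment. Conditioned on $y$, it earns
$$1-\omega+2\omega\,\mathbb EF_{y,k}(z)-\mathbb E\,F_{y,k}(z)F_{y,k'}(z').\tag{11}$$

Let $T$ be the noise operator that resamples each coordinate with probability $\eta$ from the marginal of $\sigma$. Let $\sigma'$ be the mixture of $\sigma$, with weight $1-\eta$, and the product of its marginals, with weight $\eta$. In the last term of (11), replace both functions by their images under $T$, and replace $\sigma$ by $\sigma'$. The Fourier expansion shows that this changes the term by at most
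$$\sup_l|\rho_*|^l\big(1-(1-\eta)^{3l}\big)\le4\eta.$$

Take $\iota$ from Fact 5. Call $y$ *bad* if some $TF_{y,k}$ has a coordinate of influence greater than $\iota$. If $y$ is not bad, Fact 5 bounds (11) by $J_d(m)+5\eta$, where $m$ equals $\mathbb E_zF_{y,k}(z)$ on the $k$-th cell.

Suppose that the bad vertices have probability greater than $\eta$. Label each bad $y$ by such an influential coordinate $\ell(y)$. For each $h$, list the coordinates that have influence at least $\iota/2$ on $TF(h,k,\cdot)$ for some $k$. Each of these functions has total influence at most $1/\eta$, so the list has at most $2N/(\eta\iota)$ entries.

Influence is convex and at most 1. Hence, at a bad $y$, an edge $f=(y,h)$ has $\pi_f(\ell(y))$ on the list of $h$ with probability at least $\iota/2$. Choosing labels at random from the nonempty lists gives expected game value at least $\eta^2\iota^2/(4N)$. We choose $\zeta$ smaller than this number and smaller than $\eta$, which gives a contradiction. Therefore $\mathrm{opt}\le J^*+6\eta$.

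For small $\eta$, the ratio $(J^*+6\eta)/((1-2\zeta)s_*)$ is strictly below $\beta+(\kappa+\varepsilon)/d$, and $\mathrm{val}>(1-\eta_0)\,\mathrm{sdp}$. Finally, replace the finitely many real constants in the weights by rationals with small relative error. This preserves both strict inequalities, and the reduction runs in polynomial time. □

## 6 Derandomization

We use conditional expectations, as Mahajan and Ramesh [18] did for hyperplane rounding. Following the idea of [9, 24], we first discretize, so that each clause depends on a few short counters. We assume that the coordinates of the input vectors, in an orthonormal basis adapted to $E$, are available to inverse polynomial accuracy.

**Theorem 3.** *For every $\varepsilon>0$ and all sufficiently large $d$, given a feasible solution and a $d$-dimensional subspace of defect $\delta$, one can deterministically find an assignment of weight at least*
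$$\Big(\beta+\frac{\kappa-\varepsilon-K\delta}d\Big)\mathrm{val}.$$
*The running time is polynomial in the input size and in $d$.*

*Proof.* Let $w$ be the total weight of the clauses. One of the two constant assignments earns at least $w/2$, so we may assume $\mathrm{val}\ge w/2$. Apply Theorem 1 with $\varepsilon/2$. Its proof is unchanged if $a_*$ is replaced by a sufficiently close rational $a$, since $L_a$ is continuous in $a$.

Let $D\ge d$ be the dimension of $v_0^\perp$, and let the first $d$ coordinates span $E$. With independent standard normals $g_1,\dots,g_D$, we can write
$$r\cdot u_i=\sqrt{d+a}\;\frac{\sum_{k\le d}g_ku_{ik}}{\big(\sum_{k\le d}g_k^2\big)^{1/2}}+\sum_{k>d}g_ku_{ik}.$$
The outcome for a clause thus depends on five sums of independent terms.

Let $M$ be a sufficiently large fixed power of $D$. Divide the line into $M$ intervals of equal Gaussian measure. Replace each $g_k$ by a rational representative of its interval, of size $O(\sqrt{\log M})$. Then round every summand to a multiple of $1/M$.

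Outside an event of probability $O(d^{-2})$, all $|g_k|$ are at most $3\sqrt{\ln D}$ and $\sum_{k\le d}g_k^2\ge1$. The intervals meeting this range have length $O(D^5/M)$. So, outside this event, the rounded sums determine each $r\cdot u_i-t(b_i)$ to within $d^{-4}$. The constant $\beta$, which enters the thresholds, can be computed to the required accuracy [5].

As in (4), Lemma 1 and the Cauchy–Schwarz inequality give
$$\Pr\big[\,|r\cdot u_i-t(b_i)|\le d^{-4}\big]=O(d^{-2}).$$
Hence discretization changes the probability of satisfying each clause by $O(d^{-2})$. The total loss is $O(w/d^2)$, which is at most $\varepsilon\,\mathrm{val}/(2d)$ for large $d$.

Each rounded sum takes polynomially many values. After any prefix of the intervals has been fixed, dynamic programming therefore computes the exact joint distribution of the five sums of a clause. This gives the conditional expected weight in polynomial time. Fix the $D$ intervals one after another, each time keeping a choice that does not decrease this expectation. □

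**Corollary 2.** *Assume the UGC and P $\neq$ NP. Consider MAX 2SAT where the input includes a solution on $S_d$, feasible for the relaxation of Section 2, with $\mathrm{val}\ge(1-d^{-2})\,\mathrm{sdp}$. The supremum of the ratios achievable in deterministic polynomial time is $\beta+\kappa/d+o(1/d)$ as $d\to\infty$.*

*Proof.* For the lower bound, use Theorem 3 with $\delta=0$ and the inequality $\mathrm{sdp}\ge\mathrm{opt}$. For the upper bound, use Theorem 2(ii) with $\eta_0=d^{-2}$. □

## 7 Conclusion

For SDP solutions on $S_d$, replacing the Gaussian vector in threshold rounding by a vector of fixed length $\sqrt{d+a_*}$ raises the ratio from $\beta$ to $\beta+\kappa/d-o(1/d)$. The rounding can be derandomized, and a gain of order $1/d$ persists for solutions that are only close to a $d$-dimensional subspace. For the relaxation of Section 2, the constant $\kappa$ is optimal among rounding algorithms. If the UGC holds and P $\ne$ NP, it is optimal among all deterministic polynomial time algorithms that are given such a solution.

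Our proofs use compactness and give no explicit rate for the $o(1/d)$ term. The exact ratio for a given small $d$ remains open. It is also open whether triangle inequalities on all pairs or triples allow a larger gain.

## References

1. P. Austrin, "Balanced Max 2-Sat might not be the hardest", *Proc. of STOC*, 2007.
2. A. Avidor and U. Zwick, "Rounding two and three dimensional solutions of the SDP relaxation of MAX CUT", *Proc. of APPROX*, 2005.
3. A. Baernstein II and B. A. Taylor, "Spherical rearrangements, subharmonic functions, and ∗-functions in n-space", *Duke Math. J.*, 43 (1976), 245–268.
4. C. Borell, "Geometric bounds on the Ornstein–Uhlenbeck velocity process", *Z. Wahrsch. Verw. Gebiete*, 70 (1985), 1–13.
5. J. Brakensiek, N. Huang and U. Zwick, "Tight approximability of MAX 2-SAT and relatives, under UGC", *Proc. of SODA*, 2024; arXiv:2310.12911.
6. J. Briët, F. M. de Oliveira Filho and F. Vallentin, "The positive semidefinite Grothendieck problem with rank constraint", *Proc. of ICALP*, 2010; arXiv:0910.5765.
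7. H.-C. Chang, S. Ghoshal and E. Lee, "Max Cut with small-dimensional SDP solutions", arXiv:2604.13971, 2026.
8. P. Diaconis and D. Freedman, "A dozen de Finetti-style results in search of a theory", *Ann. Inst. H. Poincaré Probab. Statist.*, 23 (1987), 397–423.
9. L. Engebretsen, P. Indyk and R. O'Donnell, "Derandomized dimensionality reduction with applications", *Proc. of SODA*, 2002.
10. U. Feige and M. X. Goemans, "Approximating the value of two prover proof systems, with applications to MAX 2SAT and MAX DICUT", *Proc. of ISTCS*, 1995, 182–189.
11. U. Feige and G. Schechtman, "On the optimality of the random hyperplane rounding technique for MAX CUT", *Random Structures & Algorithms*, 20 (2002), 403–440.
12. M. Ghosh, "Inverse-linear and inverse-square gains over threshold rounding at bounded degree: reasonable Boolean 2-CSPs and beyond", arXiv:2611.32030, 2026.
13. S. Ghoshal, N. Huang, E. Lee, K. Makarychev and Y. Makarychev, "Threshold rounding and bounded-degree Boolean MAX 2-CSP", arXiv:2607.11050, 2026.
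14. M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming", *J. ACM*, 42 (1995), 1115–1145.
15. S. Khot, "On the power of unique 2-prover 1-round games", *Proc. of STOC*, 2002.
16. S. Khot, G. Kindler, E. Mossel and R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?", *SIAM J. Comput.*, 37 (2007), 319–357.
17. M. Lewin, D. Livnat and U. Zwick, "Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems", *Proc. of IPCO*, 2002.
18. S. Mahajan and H. Ramesh, "Derandomizing semidefinite programming based approximation algorithms", *Proc. of FOCS*, 1995, 162–169.
19. S. Matuura and T. Matsui, "0.935-approximation randomized algorithm for MAX 2SAT and its derandomization", Technical Report METR 2001-03, University of Tokyo, 2001.
20. E. Mossel, "Gaussian bounds for noise correlation of functions", *Geom. Funct. Anal.*, 19 (2010), 1713–1756; arXiv:math/0703683.
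21. E. Mossel and J. Neeman, "Robust optimality of Gaussian noise stability", *J. Eur. Math. Soc.*, 17 (2015), 433–482.
22. C. Müller, *Spherical Harmonics*, Lecture Notes in Mathematics 17, Springer, 1966.
23. OpenAI, "The Unique Games Theorem", preprint, github.com/openai/math, September 2026.
24. D. Sivakumar, "Algorithmic derandomization via complexity theory", *Proc. of STOC*, 2002.
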